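# Anonymous Games with Two Strategies: Hardness via Poisson Binomial Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two hardness results are proved for Nash equilibria of anonymous games in which every player has two strategies. The first is that computing an equilibrium to exponentially small error is PPAD-complete, which was previously known for seven strategies. The second is that these games have no fully polynomial-time approximation scheme, assuming the exponential time hypothesis for PPAD. Under that hypothesis, this answers a question of Daskalakis and Papadimitriou. Both results follow from one simulation theorem, in which numbers are stored in ensembles of binary players and decoded from the Poisson binomial distribution of their total.

## I. Introduction

An anonymous game is one in which a player's payoff depends on her own strategy and on how many others choose each strategy. Such games model congestion [1] and participation decisions [2]. They have short descriptions and admit polynomial-time approximation schemes [3], [4]. These schemes have been accelerated using Fourier analysis and central limit theorems [5], [6], and simpler algorithms are known when the error is not too small [7].

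With two strategies, each player sees a sum of independent bits. This is also the setting in which Nguyen et al. [8] analyze error-correcting output codes (ECOC) [9]. There a label is spread over an ensemble of independent binary classifiers, so that it survives a bounded number of arbitrary mistakes. The ensemble is studied through the tail of a Poisson binomial count, and the influence of one classifier is isolated by leaving it out of the count.

In this paper we give a method for building games that has similar features. Leave-one-out tail probabilities control the total activity of an ensemble of players. An output code then stores numbers in the ensemble so that they can be read whatever certain other players do.

Let $f_i(l)$ denote the *gain* of player $i$ from playing 1 instead of 0 when $l$ others play 1. A game is *normalized* if all gains lie in $[-1,1]$. Let $p_i$ be the probability that $i$ plays 1, let $S$ count the players who do so, and let $S_{-i}$ omit player $i$. Set $u_i=\mathbb E f_i(S_{-i})$. We call $p$ an *$\varepsilon$-equilibrium* if
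$$p_i>0\Rightarrow u_i\ge-\varepsilon,\qquad p_i<1\Rightarrow u_i\le\varepsilon .$$
This is the well-supported notion. In a normalized $n$-player game, a profile in which every regret is at most $\varepsilon^2$ becomes a $(2n+1)\varepsilon$-equilibrium once each player with $|u_i|>\varepsilon$ is moved to her best response. Our results therefore also hold for the usual notion of approximate equilibrium.

The following upper and lower bounds are known.

**Theorem 1** ([3], [10]).

1. *An $\varepsilon$-equilibrium of a normalized anonymous game with two strategies can be found in time $(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$ times a polynomial in the input size.*
2. *With seven strategies and any fixed $c>0$, finding a $2^{-n^c}$-approximate equilibrium is PPAD-complete.*

The exponent in part 1 was later reduced to $O(\log(1/\varepsilon))$ [5]. Daskalakis and Papadimitriou asked whether there is a fully polynomial-time approximation scheme (FPTAS); see [3], [7], [10]. Chen, Durfee and Orfanou [10] left open whether part 2 holds with fewer strategies. As far as we know, no hardness result was available for two strategies, and an FPTAS had not been excluded for any fixed number of strategies.

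In the problem EndOfLine, successor and predecessor circuits of total size $N$ describe a directed graph with in- and out-degrees at most one. One source is given, and another end of a path must be found. The exponential time hypothesis for PPAD [11], [12] asserts that this takes time $2^{\tilde\Omega(N)}$.

**Theorem 2 (Main Result).** *Consider normalized anonymous games with $n$ players and two strategies.*

1. *PPAD-completeness: For every fixed $c>0$, finding a $2^{-n^c}$-equilibrium is PPAD-complete.*
2. *No FPTAS: If an $\varepsilon$-equilibrium can be found in time $2^{O(\log^{1.01}(n/\varepsilon))}$ times a polynomial in the input size, then EndOfLine can be solved in time $2^{O(N^{0.995})}$.*

Adding dominated strategies extends both parts to any fixed number of strategies greater than two.

Several devices below have precedents. Games with prescribed equilibria were built in [4] using extra player types and in [10] using extra strategies. The latter also reads mixed strategies from the distribution of counts. Our output code uses polynomial interpolation, as in [13]. Lemma 11 adapts the path embedding of [14], [12] and the averaging method of [15], [16]. Packing many bits into one variable of an exponentially larger game follows [11], [12].

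## II. Independent Players under a Budget

In this section we force a team of players to have a fixed total probability. Each member can then infer her own probability from the count of the others.

Fix $\rho=10^{-3}$. The *team* consists of players $0,\dots,k$. Let $T$ count its members who play 1, let $T_{-j}$ omit member $j$, and set $R=\mathbb ET$. A player is *active* if her probability is positive. We write $x_+=\max(x,0)$, and $x=y\pm z$ means $|x-y|\le z$.

**Theorem 3.** *Let $\varphi_0=0$ and $\varphi_1,\dots,\varphi_k:\{0,\dots,k\}\to[-1,1]$. There is a game containing the team, with $n=2k+3$ players and gains bounded by $n$, that has the following property. In every $\varepsilon$-equilibrium with $\varepsilon\le10^{-4}$, we have $|R-\rho|\le\varepsilon$, and there are numbers $\theta$ and $c_j\in[1/2,2]$ such that*
$$\begin{aligned}\mathbb E\varphi_j(T_{-j})-c_j\theta&\le20n\varepsilon&&\text{for every member }j,\\ \mathbb E\varphi_j(T_{-j})-c_j\theta&\ge-20n\varepsilon&&\text{for every active member }j.\end{aligned}$$

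*Proof.* Add $k+1$ *guards* and one *controller*, and let $K=k+2$ be the number of added players. Define $h_j$ by
$$h_j(0)=0,\qquad h_j(t)+h_j(t+1)=\frac{\varphi_j(t)}{10n},$$
so that $|h_j|\le1/20$. The gains are
$$\begin{aligned}
\text{guard:}\quad&1/200-\mathbf 1[l\ge K],\\
\text{controller:}\quad&\rho-(l-K+1)_+,\\
\text{member }j:\quad&\begin{cases}-1,&l<K-1,\\(-1)^{l-K}+h_j(l-K+1),&l\ge K-1.\end{cases}
\end{aligned}$$

We first show that $R\le0.004$, and may assume $R>0$. The gain of a member is at most $2\cdot\mathbf 1[l\ge K]-19/20$. Hence every active member $j$ satisfies
$$\mathbb P(S_{-j}\ge K)\ge2/5.\tag{1}$$
Only $K-1$ of the players other than $j$ are not guards, so some guard $i$ is active. Its equilibrium condition gives $\mathbb P(S>K)\le\mathbb P(S_{-i}\ge K)\le1/100$. Leaving out one member at a time and applying Cauchy–Schwarz, we obtain
$$\frac{2R}{5}\le\sum_{j=0}^kp_j\,\mathbb P(S_{-j}\ge K)=\mathbb E\big(T\,\mathbf 1[S>K]\big)\le\frac{\sqrt{R+R^2}}{10}.$$
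Thus $R\le1/15$. By (1), all $K$ added players play 1 with probability at least $2/5-1/15=1/3$. In particular the controller is active, and its condition gives $R/3\le\rho+\varepsilon$. This proves $R\le0.004$.

A guard sees $l\ge K$ only if some member plays 1. Its expected gain is therefore at least $1/200-R>\varepsilon$, and all guards play 1 with certainty. Let $y$ be the controller's probability. Its expected gain is now $\rho-R$, while that of member $j$ is
$$u_j=(2y-1)c_j+\frac{\mathbb E\varphi_j(T_{-j})}{20n},$$
where
$$c_j=\mathbb E(-1)^{T_{-j}}+\tfrac12\mathbb E\big[h_j(T_{-j}+1)-h_j(T_{-j})\big]=1\pm0.06 .$$
If $R<\rho-\varepsilon$, then $y=1$ and so $p_0=1$. If $R>\rho+\varepsilon$, then $y=0$ and so $R=0$. Both are impossible. Since every member has $p_j<1$, the theorem follows with $\theta=20n(1-2y)$. ∎

The next corollary lets each member follow a target. Some members, called *anchors*, have first claim on the budget.

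**Corollary 4.** *Let $\psi_1,\dots,\psi_k$ be bounded by $B\ge k$, let $0<\xi<10^{-4}$, and designate a subset of $\{1,\dots,k\}$ as anchors. Write $t_j=\mathbb E\psi_j(T_{-j})$. There is a normalized game with $2k+3$ players and an $\varepsilon=(\xi/B)^{O(1)}$ such that every $\varepsilon$-equilibrium satisfies:*

*(a) $|R-\rho|\le\xi$, and $p_j\le(t_j)_++\xi$ for $1\le j\le k$.*

*(b) If a member other than an anchor is active, then $p_j=(t_j)_+\pm\xi$ for all anchors $j$.*

*(c) If member 0 is active, then $p_j=(t_j)_+\pm\xi$ for $1\le j\le k$.*

*Proof.* Set $\lambda=\xi/(20B)$. Let $\lambda_j=1$ for anchors and $\lambda_j=\lambda$ otherwise. Apply Theorem 3 with $20n\varepsilon=\lambda^2$ and $\varphi_j(t)=\lambda_j(\psi_j(t)+t-\rho)/(2B)$ for $j\ge1$. Then $|\varphi_j|\le\lambda_j$ and
$$v_j:=\mathbb E\varphi_j(T_{-j})=\frac{\lambda_j}{2B}(t_j-p_j\pm\varepsilon).$$
The condition for member 0 gives $\theta\ge-2\lambda^2$. Hence active members have $v_j\ge-5\lambda^2$, which proves (a).

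In case (b) we have $\theta\le2\lambda+2\lambda^2$, so anchors have $v_j\le5\lambda$. In case (c) we have $\theta\le2\lambda^2$, so all members have $v_j\le5\lambda^2$. Each of these bounds gives $p_j\ge t_j-\xi$. Finally, divide the gains and $\varepsilon$ by $n$. ∎

## III. Ensembles of Players as Output Codes

The targets in Corollary 4 are linear in the distribution of the count. In this section we obtain nonlinear targets by having the anchors carry out a computation. The remaining members, numbered $0,\dots,m$, are called *free*. Let $E_l$ denote the $l$-th elementary symmetric polynomial of $p=(p_0,\dots,p_m)$, with $E_0=1$.

**Definition 5.** A *program* of size $s$ and width $D$ is a sequence of *registers* $y_0=1,y_1,\dots,y_s$ given by
$$y_r=\sum_{i<r}\sum_{l=0}^DC_{r,i,l}\,y_iE_l,\qquad\sum_{i,l}|C_{r,i,l}|\le1,$$
with rational coefficients. Note that $|y_r|\le1$ when $p\ge0$ and $\sum_jp_j\le1$.

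**Theorem 6 (Simulation).** *There is an absolute constant $C_0$ for which the following holds. Given a program, set $A=(s+1)(D+1)$. For $1\le j\le m$ let*
$$\tau_j(p)=\sum_rb_{j,r}\,y_r,\qquad\sum_r|b_{j,r}|\le B,$$
*where $B\ge1$. Let $0<\sigma\le10^{-4}$ and $0<\zeta\le\sigma/(4m+4)$, and set $\eta=\zeta\,2^{-C_0A^3}/B$. Suppose that*

*(i) $\sum_j(\tau_j(p))_+\le\sigma/2$ whenever $p\ge0$ and $\sum_jp_j\le2\sigma$, and*

*(ii) either $m<D$ or $\sigma^D\le\eta$.*

*Then one can construct in polynomial time a normalized game with $O(m+A)$ players, and an $\varepsilon$ with*
$$\log\frac1\varepsilon=O\Big(\Big(A^3+s\log\frac1\sigma+\log\frac B\zeta\Big)\log A\Big),\tag{2}$$
*such that every $\varepsilon$-equilibrium satisfies*
$$\sum_{j=0}^mp_j=\sigma\pm\zeta,\qquad p_j=(\tau_j(p))_+\pm\zeta\quad(1\le j\le m).$$

We need the following truncation lemma. All lemmas are proved in the appendix.

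**Lemma 7.** *Let $|\psi(t)|\le B'z^t$ with $B',z\ge1$, let $0<\xi<1$, and let $T$ be Poisson binomial with mean at most 1. Setting $\psi(t)=0$ for $t>\lceil3z+\log_2(B'/\xi)\rceil$ changes $\mathbb E\psi(T)$ by at most $\xi$.*

*Proof (of Theorem 6).* **Encoding.** Assign an ensemble of $D+1$ anchors to each register. Index the anchors by $c=1,\dots,A$, separately from the free members. Choose $a_c$ proportional to $A+c$ with $\sum_ca_c=\rho-\sigma$. The numbers $1/a_c$ are of size $O(A)$ and are separated by $\Omega(1)$.

Let $H=A^{C_1A}$ for a sufficiently large constant $C_1$, and set $\eta_r=\eta(\sigma/H)^r$. For an anchor $c$ of register $r$, define $x_c$ by
$$p_c=a_c(1-\eta_rx_c).$$
We will force $x_c$ to be close to $y_r$.

**Decoding.** For a member $j\ne c$, independence gives
$$\mathbb E(1-1/a_c)^{T_{-j}}=\prod_{i\ne j}(1-p_i/a_c),\tag{3}$$
where the product runs over the team. The factor belonging to $c$ is exactly $\eta_rx_c$. Let
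$$N_{c,j}=\prod_{\text{anchors }c'\ne c,j}(1-a_{c'}/a_c).$$
Within each ensemble, Lagrange interpolation gives weights $\omega_{c,l}$ such that
$$\sum_c\omega_{c,l}(-1/a_c)^i=\mathbf 1[i=l]\qquad(0\le i,l\le D).\tag{4}$$
For $j$ outside the ensemble of register $r$, define
$$Z_j(r,l)=\sum_{c\text{ in register }r}\frac{\omega_{c,l}}{N_{c,j}}\,\mathbb E(1-1/a_c)^{T_{-j}}.$$
By (3),
$$\frac{Z_j(r,l)}{\eta_r}=\sum_c\omega_{c,l}\,x_c\,\alpha_{c,j}\,\beta_{c,j},\tag{5}$$
where
$$\alpha_{c,j}=\frac1{N_{c,j}}\prod_{\text{anchors }c'\ne c,j}\Big(1-\frac{p_{c'}}{a_c}\Big),\qquad\beta_{c,j}=\prod_{\text{free }i\ne j}\Big(1-\frac{p_i}{a_c}\Big).$$
The numbers $|\omega_{c,l}|$ and $|N_{c,j}|^{-1}$ are $A^{O(A)}$. If $R\le1$, every subproduct of (3) has absolute value at most $e^{1/a_c}$. Hence, for every profile with $R\le1$,
$$|Z_j(r,l)|\le H,\qquad\sum_c|\omega_{c,l}\,\alpha_{c,j}\,\beta_{c,j}|\le H.\tag{6}$$

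**The game.** We choose the targets
$$\begin{aligned}
t_c&=a_c(1-\eta)&&\text{in register }0,\\
t_c&=a_c\Big(1-\eta_r\sum_{i<r}\sum_lC_{r,i,l}\frac{Z_c(i,l)}{\eta_i}\Big)&&\text{in register }r\ge1,\\
t_j&=\sum_rb_{j,r}\frac{Z_j(r,0)}{\eta_r}&&\text{for free }j\ge1.
\end{aligned}$$
Each is the expectation of a function of that member's leave-one-out count $t$, bounded by $(2BH/\eta_s)z^t$ with $z=O(A)$. Set $\xi=\eta\eta_s/H$, and apply Lemma 7 and Corollary 4, each with accuracy $\xi/2$. Then (a)–(c) hold for these targets with accuracy $\xi$, and $\varepsilon$ satisfies (2).

**The anchors compute the program.** By (6), $t_c=a_c(1\pm\sigma)$ for every anchor. By (a), the anchors have total probability less than $\rho-\sigma/2$, so some free member is active. Part (b) now gives $x_c=1\pm\eta$ in register 0, and
$$x_c=\sum_{i<r}\sum_lC_{r,i,l}\frac{Z_c(i,l)}{\eta_i}\pm\eta\tag{7}$$
in register $r\ge1$. Induction using (5)–(7) gives $|x_c|\le(2H)^{r+1}$. It follows that
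$$\alpha_{c,j}=1\pm\eta H^{O(s)},\qquad\sum_{j=0}^mp_j=\sigma\pm\eta H^{O(s)}.$$
We take $C_0$ so large that every term $\eta H^{O(s)}$ in this proof is at most $\zeta/(2B)$. In particular, the free members have total probability $\sigma\pm\zeta$, and so $E_l\le(2\sigma)^l/l!$.

Let $E_l^{(j)}$ be $E_l$ with $p_j$ omitted if $j$ is free. Assumption (ii) gives
$$\beta_{c,j}=\sum_{l=0}^D(-1/a_c)^lE_l^{(j)}\pm H\eta .$$
Let $\Delta_r$ be the largest value of $|x_c-y_i|$ over anchors $c$ of registers $i\le r$. Equations (4)–(6) imply
$$\frac{Z_j(r,l)}{\eta_r}=y_rE_l^{(j)}\pm\big(H\Delta_r+\eta H^{O(s)}\big).\tag{8}$$
For an anchor $j$ we have $E_l^{(j)}=E_l$. Thus (7) and (8) yield $\Delta_{r+1}\le H\Delta_r+\eta H^{O(s)}$, and therefore $\Delta_s\le\eta H^{O(s)}$.

**The free members follow their targets.** Since $E_0^{(j)}=1$, equation (8) gives $t_j=\tau_j(p)\pm\zeta/2$. By (a) and (i),
$$\sum_{j=1}^mp_j\le\sigma/2+m\zeta<\sigma-\zeta .$$
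Hence member 0 is active, and (c) completes the proof. ∎

We will use programs only to evaluate powers of additive statistics.

**Lemma 8.** *Let $P_1,\dots,P_G$ be rational polynomials of degree at most $b$, with no constant term and with coefficient $\ell_1$-norm at most $\Lambda$. Set $V_\gamma=\sum_{j=0}^mP_\gamma(p_j)$. For every $q\ge1$ there is a program of size $Gq(b+1)$ and width $b$ whose registers include*
$$\Big(\frac{V_\gamma}{\Lambda(2b)^b}\Big)^a\qquad(1\le\gamma\le G,\ 0\le a\le q).$$

The width of a program can always be increased by adding zero coefficients.

## IV. Hardness Results

In this section we apply Theorem 6 twice. We write $[x]=\min(1,x_+)$.

### A. Exponentially Small Error

Rubinstein [17] proved that, for some constant $\varepsilon_0>0$, it is PPAD-hard to find an $\varepsilon_0$-approximate equilibrium of a polymatrix game of degree three with two actions per player.

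In such a game on $m$ players, the gain of player $i$ is an affine function $g_i(x)$ of the mixed profile, with coefficient $\ell_1$-norm $O(1)$. Write
$$x_i+g_i(x)=w_{i0}+\sum_{j=1}^mw_{ij}x_j .$$
Suppose $x\in[0,1]^m$ satisfies
$$x_i=\Big[w_{i0}+\sum_jw_{ij}x_j\Big]\pm\delta\qquad(1\le i\le m).\tag{9}$$
Then $g_i>\delta$ implies $x_i\ge1-\delta$, and $g_i<-\delta$ implies $x_i\le\delta$. Every regret is therefore $O(\delta)$, so solving (9) is PPAD-hard for a small constant $\delta$.

*Proof (of Theorem 2, part 1).* Membership in PPAD is shown in [10]. For hardness, set $\sigma=10^{-4}$ and $\kappa=\sigma/(20m^2)$. The intervals $I_j=[(4j-1)\kappa,(4j+2)\kappa]$, for $1\le j\le m$, are disjoint and lie in $(0,0.3\sigma]$.

Define $F_i:[0,1]\to\mathbb R$ to equal $w_{ij}(t/\kappa-4j)$ on $I_j$, to vanish at 0 and on $[\sigma/3,1]$, and to be linear in between. It is bounded by a constant and is $O(m^2)$-Lipschitz.

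Recall that the Bernstein polynomial of degree $b$ approximates an $L$-Lipschitz function on $[0,1]$ to within $L/(2\sqrt b)$. It also preserves upper bounds, lower bounds and endpoint values. We thus obtain polynomials $P_i$ of degree $m^{O(1)}$ with $P_i(0)=0$ and $|P_i-F_i|\le\delta/(4m+4)$. The statistics $V_i=\sum_{j=0}^mP_i(p_j)$ always lie in an interval $[-Cm,Cm]$. In the same way, choose a polynomial $Q_i$ of degree $m^{O(1)}$ that maps this interval into $[0,1]$ and approximates $v\mapsto[w_{i0}+v]$ on it to within $\delta/2$. Set
$$\tau_i=\kappa\big(4i+Q_i(V_i)\big).$$

These targets sum to at most $\sigma/4$, and all coefficients have polynomial bit length. We apply Lemma 8 and Theorem 6 with $D>m$ and a sufficiently small inverse-polynomial $\zeta$. This gives a game of polynomial size with $\log(1/\varepsilon)=m^{O(1)}$.

In an $\varepsilon$-equilibrium, set $x_j=Q_j(V_j)$. Then $p_j=\kappa(4j+x_j)\pm\zeta$ lies in $I_j$, and $p_0\ge\sigma/2$. Hence $V_i=\sum_jw_{ij}x_j\pm\delta/2$, and (9) follows.

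Finally, add polynomially many players with constant gain $-1$, until $2^{-n^c}\le\varepsilon$. They play 0 in every $\varepsilon$-equilibrium and do not affect the others. ∎

### B. Approximation Schemes

For part 2 we compress a large instance into a few real variables, each carrying many bits.

**Definition 9.** A *table system* with $G$ gates and resolution $M$ consists of $M$-Lipschitz functions $\Phi_\gamma:\mathbb R\to[0,1]$ and linear forms $\ell_\gamma$ on $\mathbb R^G$ of $\ell_1$-norm at most $M$, for $1\le\gamma\le G$. Each $\Phi_\gamma$ is piecewise linear and is given by a rational table of size $M^{O(1)}$. A *solution* is a vector $X\in\mathbb R^G$ with
$$X_\gamma=\Phi_\gamma(\ell_\gamma(X))\pm1/M\qquad(1\le\gamma\le G).$$

**Theorem 10.** *Let $G$ be sufficiently large and $\log_2M\ge G^{13}$. Solving a table system reduces, in time $M^{O(1)}$, to finding an $\varepsilon$-equilibrium of a normalized two-strategy anonymous game with $M^{O(1)}$ players and $\log(1/\varepsilon)=O(\log M\log G)$.*

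The game has one player for each gate and each point of a fine grid. Only players near the current input and output of their gate have positive targets, and together they report whether that output is too high or too low.

*Proof.* Increasing $M$ by a factor of at most $2^{G^2}$, we may assume that $M=W^{G^2}$ for an integer $W\ge2^{G^{11}}$. Set
$$\sigma=W^{-1},\qquad\nu=W^{-13},\qquad J=M^2W^4 .$$
Define the $2M^2$-Lipschitz functions
$$g_\gamma(u,v)=\big[\tfrac12+M(\Phi_\gamma(u)-v)\big]$$
and the polynomials
$$F_\gamma(h)=\frac{h^2(h-\gamma)}{\gamma^2}\prod_{\gamma'\ne\gamma}\Big(\frac{h-\gamma'}{\gamma-\gamma'}\Big)^2 .$$
We have $F_\gamma(0)=F_\gamma'(0)=0$. For $1\le\gamma'\le G$ we also have $F_\gamma(\gamma')=0$ and $F_\gamma'(\gamma')=\mathbf 1[\gamma'=\gamma]$.

A vector $p$ is decoded as
$$X_\gamma=-1+W^{-3}\sum_{j=0}^mF_\gamma'(p_j/\nu)\,(1-p_j/\sigma)^{5G}.\tag{10}$$
Set $U_\gamma=(\ell_\gamma(X),X_\gamma)\in\mathbb R^2$. The polynomial summed in (10) has degree $7G$, no constant term, and coefficient norm $M^{O(1)}$. So $|U_\gamma|\le M^{O(1)}$ whenever $\sum_jp_j\le1$, with a bound independent of $m$.

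The free members other than 0 are the pairs $(\gamma,z)$, where $z$ ranges over the integer points of a square of side $M^{O(1)}$. The square is chosen to contain the disc of radius $W^3$ about every possible value of $JU_\gamma$. The targets are
$$\tau_{\gamma,z}=\nu\Big(\gamma+\frac{g_\gamma(z/J)}W-\frac{|z-JU_\gamma|^2}{W^4}\Big).$$

A target is positive only if $|z-JU_\gamma|\le W^2\sqrt{G+1}$, and it never exceeds $(G+1)\nu$. The positive targets therefore sum to at most $W^{-8}$, which gives condition (i) of Theorem 6.

Each target is a sum of quadratic polynomials in single additive statistics, and there are $2G$ such statistics in all. Lemma 8 gives a program with $s=O(G^2)$ and $B=M^{O(1)}$. Take $\zeta=M^{-C_2}$ and $D=C_3G^2$, choosing first $C_2$ and then $C_3$ to be large constants. Then $A=O(G^4)$, so $2^{C_0A^3}\le M$ for large $G$. Since $\sigma^D=M^{-C_3}$, condition (ii) holds. Equation (2) gives the stated bound on $\varepsilon$.

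We now evaluate (10) at an $\varepsilon$-equilibrium. Here $o(1)$ refers to $G\to\infty$.

- Member 0 has $|1-p_0/\sigma|\le W^{-6}$. Her contribution is at most $G^{O(G)}W^{26G-30G}=o(1)$.
- Replacing every other $p_j$ by $(\tau_j)_+$ changes (10) by $o(1)$, provided $C_2$ is large.
- After this replacement, the factors $(1-p_j/\sigma)^{5G}$ equal $1\pm W^{-11}$. Removing them also changes (10) by $o(1)$.

Set $h_\gamma=\gamma+g_\gamma(U_\gamma)/W$. On the disc $|z-JU_\gamma|\le W^2\sqrt{G+1}$ we have $g_\gamma(z/J)=g_\gamma(U_\gamma)\pm W^{-1}$. Comparing a Riemann sum of mesh $W^{-2}$ with its integral therefore gives
$$\begin{aligned}W^{-4}\sum_zF_\gamma'\big((\tau_{\gamma',z})_+/\nu\big)&=\int_{\mathbb R^2}F_\gamma'\big((h_{\gamma'}-|v|^2)_+\big)\,dv\pm G^{O(G)}W^{-2}\\&=\pi F_\gamma(h_{\gamma'})\pm G^{O(G)}W^{-2}.\end{aligned}$$
By Taylor's theorem, $\sum_{\gamma'}F_\gamma(h_{\gamma'})=g_\gamma(U_\gamma)/W\pm G^{O(G)}W^{-2}$. Substituting into (10), we find
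$$X_\gamma=\pi g_\gamma(U_\gamma)-1+o(1).$$

If $X_\gamma>\Phi_\gamma(\ell_\gamma(X))+1/M$, then $g_\gamma(U_\gamma)=0$, and so $X_\gamma<0$. If $X_\gamma<\Phi_\gamma(\ell_\gamma(X))-1/M$, then $g_\gamma(U_\gamma)=1$, and so $X_\gamma>1$. Both contradict $0\le\Phi_\gamma\le1$. Hence $X$ is a solution. ∎

It remains to show that table systems with few gates are hard.

**Lemma 11.** *Let $w\ge d$, with $d$ sufficiently large. An EndOfLine instance of size $N\le dw$ reduces, in time $2^{O(w)}$, to a table system with $G=O(d^4)$ gates and resolution $M=2^{\Theta(w)}$.*

*Proof (of Theorem 2, part 2).* Take $d=\lceil N^{1/54}\rceil$ and $w=d^{53}$. Then $G^{13}=O(d^{52})$, which is at most $\log_2M$ for large $N$. Lemma 11 and Theorem 10 produce, in time $2^{O(N^{53/54})}$, a game with
$$\log(n/\varepsilon)=O(N^{53/54}\log N).$$
Since $1.01\cdot53/54<0.995$, the result follows. ∎

### C. Discussion

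Table I places Theorem 2 among the known results. Cheng, Diakonikolas and Stewart [7] achieve regret $O(n^{-1+\delta})$ in polynomial time for every $\delta>0$. They also show that achieving regret $O(n^{-1-\delta})$ in polynomial time would yield an FPTAS. Under the exponential time hypothesis for PPAD, part 2 therefore shows that their exponent is optimal.

| Regret | Previously known | This paper |
|---|---|---|
| $n^{-1+\delta}$ | Polynomial time [7] | – |
| $n^{-1-\delta}$ | Quasi-polynomial time [3], [5] | Not polynomial time for two strategies, under the hypothesis |
| $2^{-n^c}$ | PPAD-complete for seven strategies [10] | PPAD-complete for two strategies |

*Table I. Complexity of approximate equilibria in anonymous games.*

Some assumption is unavoidable in part 2, since a polynomial-time algorithm for PPAD would give an FPTAS. Nor should one expect PPAD-hardness at inverse-polynomial error: by Theorem 1, it would place all of PPAD in quasi-polynomial time.

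## V. Conclusions and Future Works

We have shown that a single Poisson binomial count can carry a general fixed-point computation. Consequently, anonymous games with two strategies are PPAD-complete at exponentially small error, and they have no FPTAS under the exponential time hypothesis for PPAD. We have not optimized the exponent $1.01$, and the corresponding exponent in the best known algorithm is $2$. Future work includes closing this gap and deciding whether exact equilibria with two strategies are FIXP-complete.

## References

[1] I. Milchtaich, "Congestion games with player-specific payoff functions," *Games Econ. Behav.*, vol. 13, 1996.

[2] M. Blonski, "Anonymous games with binary actions," *Games Econ. Behav.*, vol. 28, 1999.

[3] C. Daskalakis and C. H. Papadimitriou, "Approximate Nash equilibria in anonymous games," *J. Econ. Theory*, vol. 156, 2015.

[4] C. Daskalakis and C. H. Papadimitriou, "On oblivious PTAS's for Nash equilibrium," in *STOC*, 2009.

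[5] I. Diakonikolas, D. M. Kane, and A. Stewart, "The Fourier transform of Poisson multinomial distributions and its algorithmic applications," in *STOC*, 2016.

[6] C. Daskalakis, A. De, G. Kamath, and C. Tzamos, "A size-free CLT for Poisson multinomials and its applications," in *STOC*, 2016.

[7] Y. Cheng, I. Diakonikolas, and A. Stewart, "Playing anonymous games using simple strategies," in *SODA*, 2017.

[8] H. D. Nguyen, M. S. Khan, N. Kaegi, S.-S. Ho, J. Moore, L. Borys, and L. Lavalva, "Ensemble learning using error correcting output codes: New classification error bounds," arXiv:2109.08967, 2021.

[9] T. Dietterich and G. Bakiri, "Solving multiclass learning problems via error-correcting output codes," *J. Artificial Intelligence Research*, vol. 2, 1995.

[10] X. Chen, D. Durfee, and A. Orfanou, "On the complexity of Nash equilibria in anonymous games," in *STOC*, 2015.

[11] Y. Babichenko, C. H. Papadimitriou, and A. Rubinstein, "Can almost everybody be almost happy?" in *ITCS*, 2016.

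[12] A. Rubinstein, "Settling the complexity of computing approximate two-player Nash equilibria," in *FOCS*, 2016.

[13] I. S. Reed and G. Solomon, "Polynomial codes over certain finite fields," *J. SIAM*, vol. 8, 1960.

[14] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, vol. 5, 1989.

[15] C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou, "The complexity of computing a Nash equilibrium," *SIAM J. Comput.*, vol. 39, 2009.

[16] X. Chen, X. Deng, and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria," *J. ACM*, vol. 56, 2009.

[17] A. Rubinstein, "Inapproximability of Nash equilibrium," *SIAM J. Comput.*, vol. 47, 2018.

## Appendix

### A. Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* We have $\mathbb P(T=t)\le\mathbb E\binom Tt\le1/t!$. With $L$ denoting the cutoff, the change is at most
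$$B'\sum_{t>L}\frac{z^t}{t!}\le B'2^{-L}e^{2z}\le\xi.\qquad∎$$

*Proof of Lemma 8.* The power sums $\pi_i=\sum_jp_j^i$ satisfy Newton's identities
$$\pi_i=\sum_{l=1}^{i-1}(-1)^{l-1}E_l\,\pi_{i-l}+(-1)^{i-1}iE_i .$$
Given a register $y$, these identities produce the registers $y\pi_i/(2b)^i$ for $i=1,\dots,b$ in turn. At each step the coefficients have $\ell_1$-norm at most 1. One further step produces $yV_\gamma/(\Lambda(2b)^b)$. Starting from $y_0$, repeat this $q$ times for each $\gamma$. ∎

### B. Proof of Lemma 11

Identify vertices with vectors in $\{0,\dots,2^w-1\}^d$, with the given source equal to $0$. There is an edge $u\to v$ when $u\ne v$ and both circuits agree on it.

**Curves.** Write a point of $\mathbb R^{2d+2}$ as $x=(x_0,x')$, where $x'=(y,z,h)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$. Let $e$ be the unit vector in the direction of $x_0$. In the hyperplane $x_0=0$, represent the edge $u\to v$ by the polygonal path
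$$(u,u,0)\to(u,v,0)\to(u,v,1)\to(v,v,1)\to(v,v,0).$$
Add an initial segment from $2e$ to the origin. Consecutive segments are orthogonal. Each vertex has at most one edge in each direction, so segments that are not consecutive are at distance at least 1.

Scale this picture by 100 and round every corner with a quarter circle of radius 10. Call the resulting union of oriented curves $\Gamma$. By an *end* we mean an endpoint of $\Gamma$ other than $200e$. Each end has the form $100(0,u,u,0)$, where $u$ solves the instance.

A point $x$ at distance $r\le5$ from $\Gamma$ has a unique nearest point $x^*$. Both $x^*$ and the unit tangent $\mathbf t$ at $x^*$ are locally $O(1)$-Lipschitz in $x$, and $\mathbf t\cdot e\le0$.

**A vector field.** Let $\mathbf n=(x^*-x)/r$, with $r\mathbf n=0$ on $\Gamma$, and define
$$f_0(x)=\begin{cases}(1-r)\mathbf t+r\mathbf n,&0\le r\le1,\\(2-r)\mathbf n-(r-1)\mathbf t,&1\le r\le2,\\-(3-r)\mathbf t+(r-2)e,&2\le r\le3,\\e,&r\ge3,\end{cases}$$
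$$f(x)=f_0(x)-\Big[\frac{x_0-50}{10}\Big]\frac{(0,x')}{\max(1,|x'|)}.$$
Then $|f|\le2$. Let $\Pi$ be the projection onto the box
$$\mathcal B=[-100,100]\times[-100,100\cdot2^w]^{2d+1}.$$

Suppose $x\in\mathcal B$ is at distance at least 10 from every end. Then $f$ is $O(1)$-Lipschitz on the unit ball about $x$. We claim that
$$|\Pi(x+f(x))-x|\ge1/2.\tag{11}$$

Since $\mathbf n\perp\mathbf t$ and $\mathbf t\cdot e\le0$, we have $|f_0|\ge1/2$. Where $x_0\ge50$, only the initial segment can be within distance 3. There the $x'$-component of $f_0$ is a non-negative multiple of $-x'$, so $|f|\ge1/2$ as well. This proves (11) when $x$ is at distance more than 2 from the boundary of $\mathcal B$. Near the boundary there are three cases.

- If $x_0<60$, then $f_0=e$, and the coordinate $x_0$ moves by 1.
- If $x_0\ge60$ and $|x'|\ge1/2$, then $x'$ moves by at least $1/2$ in the direction $-x'$ and stays in the box.
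- If $x_0\ge60$ and $|x'|<1/2$, then $x_0$ decreases by at least $1/2$.

This proves the claim.

**Evaluating the field.** We allow gates with affine inputs and with ranges of size $2^{O(w)}$, since rescaling puts them in the form of Definition 9. We choose $M=2^{\Theta(w)}$ large enough to absorb all gate errors below.

Any function of two $O(w)$-bit words $a,b$, with an $O(w)$-bit output, is a single gate. Its input is $a+2^{Cw}b$ for a suitable constant $C$, and its table is constant within $1/4$ of each integer and linear in between.

A Boolean circuit of size at most $dw$ needs $O(d^2)$ such gates. Indeed, split its Boolean gates, in topological order, into $d$ blocks of at most $w$. A block reads $O(w)$ earlier wires. These are gathered into one word by $O(d)$ gates, and one more gate evaluates the block.

To evaluate $f(x)$, round $y/100$ and $z/100$ to vertices $\bar u$ and $\bar v$. Every segment within distance 30 of $x$ is the initial segment, or belongs to the edge leaving $\bar u$, or belongs to the edge entering $\bar v$. Thus $O(1)$ circuit evaluations identify all nearby segments and arcs. A further $O(d)$ arithmetic operations on $O(w)$-bit numbers compute $f(x)$ to within $1/d$, away from the ends. In total, $O(d^2)$ gates evaluate $f$ at a point given by words. We clip every output coordinate to $[-2,2]$.

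**The system.** Introduce variables for the coordinates of $x$. For $i=1,\dots,d^2$, add $i/d^3$ to every coordinate of $x$ and round down to a multiple of $1/d$. A rounding gate does this correctly unless its input is within $1/(4d^3)$ of such a multiple. Each coordinate is exceptional for at most one $i$, so at most $2d+2$ of the $d^2$ samples are affected.

Evaluate $f$ at every sample, and let $\bar f$ be the average of the outputs. Close the system with the gates $x=\Pi(x+\bar f)$, one for each coordinate. There are $O(d^4)$ gates in all.

Suppose a solution $x$ were at distance more than 12 from every end. As $d\to\infty$, each unaffected sample returns $f(\Pi x)+o(1)$. The affected samples change the average by $O(d^{-1/2})$. Hence $\Pi x$ would violate (11). Every solution is therefore within distance 12 of an end, and rounding $y/100$ solves the EndOfLine instance. ∎
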